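\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Minimax Cost of Learning While Serving:\\ Training, Downloads, and Queueing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients that serve a model while helping to train it spend three resources: training steps, model downloads, and the waiting time of queued requests. We determine how these resources trade against the loss of the answers actually served. For $N$ clients, $T$ arbitrary requests, and $K$ candidate models, we give a closed formula for the number of downloads needed to reach a target regret under a given training budget, mean waiting time, and deadline. Our algorithm reaches the target, up to a constant factor, with $O(\log^6T)$ times this number of downloads. A lower bound for all protocols matches the formula up to constant factors in regret and downloads. The formula contains two new laws. First, queueing changes the exponent of $T$. If on average one request may be waiting in the whole network, the downloads needed to match a fully trained centralized learner over a long horizon fall from about $\sqrt{NT\log K}$ to about $N(T\log^2K)^{1/3}$. Second, when the training budget lies between $N^2\log K$ and $T/N$, matching the centralized learner takes about $N^{3/2}\log K$ downloads, with at most polylogarithmic dependence on the horizon.
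\end{abstract}

\section{Introduction}
An edge device that offers a model as a service must keep answering requests while the model is being improved. When the improvement comes from federated learning (FL) \cite{mcmahan}, the same devices do the training and the serving. Han, Wang, Jiao, and Huang \cite{han} formulated this joint problem. In their system, three decisions determine the quality of the answers.
\begin{itemize}
\item Training: a client spends computation to extract information from its data.
\item Downloading: a client spends downstream communication to benefit from what the others have learned.
\item Queueing: a client may postpone a request and answer it later with a better model.
\end{itemize}
Their controller minimizes a surrogate built from a convergence bound and the age of each client's model, and they bound its constraint violation. This leaves open what the best possible system can achieve.

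\textbf{Key question}: \textit{Which combinations of training, downloads, and waiting are necessary and sufficient for a given inference performance?}

Two challenges stand in the way of an answer.
\begin{itemize}
\item \textbf{Challenge 1: Serving well with rare downloads.} Requests may be correlated across clients on any time scale. Broadcasting every change of the best model is too expensive. A small mean waiting time allows requests to be held only rarely.
\item \textbf{Challenge 2: Bounding the value of a download.} One download can improve a whole backlog. Clients can also learn by themselves, concentrate their training where it helps most, and infer information from the server's silence.
\end{itemize}

For the first challenge, we let clients serve with two stale models and intervene rarely. A fixed small rate of interventions covers ordinary fluctuations. Every further intervention earns, in expectation, a reduction in loss, which pays for a slower learning rate and hence for fewer interventions later. For the second challenge, we compare each client with a copy of itself that receives no downloads, on inputs whose bias is hard to see from any single client.

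Our contributions are the following.
\begin{itemize}
\item \textbf{The joint tradeoff.} Theorem~\ref{thm:main} characterizes the download cost of every regret level between centralized and isolated learning. It covers arbitrary bounded losses, including classification error, with no assumption on arrivals or data heterogeneity.
\item \textbf{A cube-root law for queueing.} With full training, a mean wait of $W$ slots brings the cost of centralized regret to about $N(T\log^2K/W)^{1/3}$ downloads, whenever this improves on not waiting. The exponent is optimal.
\item \textbf{An exchange rate between training and downloads.} When the training budget $Q$ is between $N^2\log K$ and $T/N$, regret $R$ costs about $(N\log K)^{3/2}T/(R\sqrt Q)$ downloads, with no waiting.
\end{itemize}

\section{Related Work}
Following \cite{han}, joint training and inference in FL has been addressed by reinforcement learning \cite{li} and by queue-aware scheduling \cite{xie}. Deployment times under concept drift are optimized in \cite{beytur} for a given expected loss curve. \emph{These works design controllers for a specified training process. They do not bound what an arbitrary learning protocol can achieve.}

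In online learning, Hedge \cite{freund} has regret $O(\sqrt{T\log K})$. With only $Q$ observed losses, the optimal rate is $T\sqrt{\log K/Q}$ \cite{cls}. Lazy algorithms change their model $O(T\log K/R)$ times at regret $R$ \cite{kalai,geulen}. Broadcasting these changes costs $O(NT\log K/R)$ downloads, the best general bound that we know how to obtain from earlier results. We use their loss estimates and lazy updates, as well as the switching comparators of \cite{herbster}. \emph{Theorem~\ref{thm:main} shows when this baseline is optimal and when it is polynomially too large.}

The closest model is the site prediction model of Kanade, Liu, and Radunovi\'c \cite{kanade}, which has unlimited training and no queues. They count messages in both directions, whereas we count downloads, as in \cite{han}. For $T\ge2N^{2.3}$ and $0<\epsilon<1/5$, they obtain regret $O(\log K\sqrt{N^{5(1+\epsilon)/6}T})$ with $O(T/N^\epsilon)$ messages. Their general communication lower bound requires an adaptive adversary. We borrow their idea of earning negative regret in rare synchronized blocks; a related effect appears in \cite{russo}. Woodruff and Zhou \cite{woodruff} study a different problem, in which each loss is aggregated across servers. Shamir and Szlak \cite{shamir} use local reordering to counter delayed feedback. Our treatment of held requests combines random reordering with mini-batching \cite{dekel}. \emph{We are not aware of earlier matching bounds on downloads under a training budget or a waiting budget.}

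\section{Joint Training and Serving Problem}
We describe the system in Sec.~\ref{sec:model} and its budgets and objective in Sec.~\ref{sec:budgets}. Sec.~\ref{sec:result} states the main theorem.

\subsection{System Model}\label{sec:model}
\textbf{Requests.} A server and $N$ clients share a clock and a class of $K$ models. In slot $t=1,\dots,T$, one request arrives at a client $i_t$. Answering it with model $k$ incurs loss $\ell_t(k)\in[0,1]$. The input $(i_t,\ell_t)_{t\le T}$ is arbitrary, but fixed in advance.

\textbf{Clients' Decisions.} A client can \emph{serve} one of its pending requests by choosing a model $k_t$. It can \emph{train} on a request that it has already served, which reveals $\ell_t$ to it. Serving alone reveals nothing. It can also upload messages to the server. Every message from the server to one client is a \emph{download}, so a broadcast costs $N$ downloads.

A client's actions depend only on the time, its arrivals, its training results, its downloads, and random seeds, which may be shared. Messages are instantaneous, and several actions may occur in one slot. Requests still pending at the end of slot $T$ are served then.

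\subsection{Resource Budgets and Inference Performance}\label{sec:budgets}
A protocol \emph{respects} $(Q,W,W_{\max})$ if, on every input,
\begin{itemize}
\item the expected number of training steps is at most $Q$;
\item the expected total waiting time of all requests is at most $WT$;
\item no request waits more than $W_{\max}$ slots.
\end{itemize}
Thus $W$ bounds both the mean wait and the time-averaged number of queued requests in the whole network. We measure inference performance by the regret
\[
\E\sum\nolimits_{t=1}^T\ell_t(k_t)-\min\nolimits_k\sum\nolimits_{t=1}^T\ell_t(k).
\]
This formulation keeps the three decisions of \cite{han}. It replaces their surrogate by the served loss, and it trains on past requests instead of a fixed dataset.

\subsection{The Optimal Tradeoff}\label{sec:result}
Write $\Lambda=\log_2K$.
\begin{assumption}\label{asm}
$N,K\ge2$, $T\ge N\Lambda$, $\Lambda\le Q\le T$, $0\le W\le T/\Lambda$, and $0\le W_{\max}\le\infty$.
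\end{assumption}
The relevant regret levels lie between
\[
R_{\rm c}=T\sqrt{\Lambda/Q}\qquad\text{and}\qquad R_{\rm i}=\min\{T,\sqrt N R_{\rm c}\}.
\]
Every protocol has worst-case regret $\Omega(R_{\rm c})$ (Sec.~\ref{sec:finish}). Isolated clients achieve $O(R_{\rm i})$ by each running the label-efficient forecaster \cite{cls}. For a target $R\in[R_{\rm c},R_{\rm i}]$, define four time scales:
\begin{gather*}
\tau_0=\frac{R^2}{T\Lambda},\qquad \tau_1=N,\qquad
\tau_2=\min\Big\{W_{\max},\Big(\frac{W^2T}{\Lambda}\Big)^{1/3}\Big\},\\
\tau_3=\frac{QR^2}{NT\Lambda^2}\cdot\one\Big\{R\ge\max\Big(\sqrt{NT\Lambda},\frac{NT\Lambda}{Q}\Big)\Big\}.
\end{gather*}
Each is at most $T/\Lambda$. Let
\begin{equation}\label{eq:cstar}
\tau_*=\max\{\tau_0,\tau_1,\tau_2,\tau_3\},\qquad C_*=N\sqrt{T\Lambda/\tau_*}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, the following hold for every $R\in[R_{\rm c},R_{\rm i}]$.
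\begin{enumerate}
\item[(a)] There is a protocol respecting $(Q,W,W_{\max})$ that, on every input, has regret $O(R)$ and makes $O(C_*\log^6T)$ downloads in expectation. Each of its messages contains at most $K+O(1)$ numbers.
\item[(b)] Suppose a protocol respects $(Q,W,W_{\max})$ and makes at most $10^{-6}C_*$ downloads in expectation on every input. Then its regret is at least $10^{-4}R$ on some input. This holds with losses in $\{0,1\}$, round-robin arrivals, and messages of any length.
\end{enumerate}
\end{theorem}
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. The four scales correspond to four ways of handling short-term changes: ignoring them, polling the server, queueing, and training locally. By the theorem, the best single one is nearly as good as any combination.

\section{Algorithm Design and Analysis}
This section proves Theorem~\ref{thm:main}(a). We set up frames in Sec.~\ref{sec:frames}. We handle large changes within a frame in Sec.~\ref{sec:alarm} and small changes in Sec.~\ref{sec:tilt}. Sec.~\ref{sec:outer} assembles and analyzes the algorithm.

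\subsection{Frames, Anchors, and Parameters}\label{sec:frames}
For a sufficiently large absolute constant $c_0\ge2^{15}$, set
\[
g=\lceil3T/Q\rceil,\qquad b=20\ln T,\qquad \tau=\Big\lceil\frac{\tau_*}{c_0b^7}\Big\rceil,\qquad \eta_1=\frac{\Lambda}{2048R}.
\]
Note that $3\le g\le4T/Q\le4\tau_0$. We divide time into \emph{frames} of $\tau$ slots, padding the last with zero losses.

\textbf{Sampling.} Each request is \emph{sampled} independently with probability $1/g$. Once a sampled request is served, its client trains on it and uploads the result. Let $\hat\ell_t=g\ell_t$ if $t$ is sampled, and $\hat\ell_t=0$ otherwise. If the answer to $t$ does not depend on whether $t$ is sampled, its true and estimated losses have the same expectation.

\textbf{Anchors.} At the start of a frame, the server has a distribution $p$ on models and a rate $\eta\in[1/T,\eta_1]$. All clients hold two \emph{anchors} $a_1,a_2$. These are independent draws from $p$, and are independent of the frame's samples. Until Sec.~\ref{sec:outer} we consider one such frame. We number its requests $1,\dots,\tau$ in order of arrival and put $L_t=\hat\ell_1+\dots+\hat\ell_t$.

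For a loss vector $L\ge0$, define
\[
M_\lambda(L)=-\lambda^{-1}\ln\sum\nolimits_kp(k)e^{-\lambda L(k)}.
\]
This function of $L$ is nonnegative, nondecreasing, and concave. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:hedge}
\ip pL\le M_\lambda(L)+\tfrac\lambda2\ip p{L^2}.
\end{equation}
Applying \eqref{eq:hedge} request by request gives the usual bound for Hedge with prior $p$ and rate $\lambda$: its estimated loss is at most $M_\lambda(\sum_t\hat\ell_t)+\frac\lambda2\sum_t\|\hat\ell_t\|_\infty^2$.

\textbf{Modes.} The algorithm uses one mode throughout. If $\tau\le4\tau_0$, it uses the \emph{lazy} mode, which answers every request immediately with a uniformly random anchor. Otherwise $\tau_*\ne\tau_0$ and $g\le\tau\le2\tau_*/(c_0b^7)$. It then uses the \emph{polling}, \emph{queueing}, or \emph{local} mode according as $\tau_*$ equals $\tau_1$, $\tau_2$, or $\tau_3$, with ties broken arbitrarily. For these three modes, set
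\[
(n,\rho)=\begin{cases}(N,\ 1/(128b^3))&\text{local mode},\\(1,\ \sqrt{b\Lambda\tau/T})&\text{otherwise},\end{cases}
\qquad \mu=\frac\eta\rho,\quad s=\frac b\mu,\quad\theta=4bs,\quad\kappa=\frac{b\rho}2.
\]
We have $\tau_*\le T/\Lambda$ and $g\eta_1^2\le\Lambda/T$, and in the local mode $Ng\eta_1^2\le1/\tau_3$. These give $\rho\le1/(128b^3)$ and the first inequality below, from which the others follow:
\begin{equation}\label{eq:params}
nbg\tau\mu^2\le1,\qquad \mu g\le1,\qquad \eta\theta\le\frac1{32b}\le\frac1{128},\qquad 4\eta\theta^2\le\frac s2=\frac\kappa\eta.
\end{equation}
Secs.~\ref{sec:alarm} and \ref{sec:tilt} concern these three modes.

\subsection{Alarms and Recovery}\label{sec:alarm}
\textbf{Alarms.} The \emph{deficit} of model $k$ is $D_t(k)=L_t(k)-M_\mu(L_t)$. It starts at zero, increases by at most $g$ per request, and satisfies $\sum_kp(k)e^{-\mu D_t(k)}=1$.

The server draws a threshold $\vartheta=\theta-4sX$, where $X$ is an independent exponential variable of mean one. It broadcasts an \emph{alarm} at the first time $\sigma\in\{0,\dots,\tau\}$ at which some anchor has deficit at least $\vartheta$. Let $\mathcal A$ be the event that this happens, and put $\sigma=\tau$ outside $\mathcal A$. In the \emph{basic scheme}, each request $t\le\sigma$ is answered immediately with a uniformly random anchor.

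\textbf{Recovery.} At an alarm, the server picks one anchor $a$ by a fair coin. For a model $k$ and $\sigma\le j\le\tau$, the \emph{policy} $(k,j)$ answers requests $\sigma+1,\dots,j$ with $k$ and later requests with $a$. Its prior weight is
\[
\pi(k,j)=p(k)e^{-\mu D_\sigma(k)}/(\tau-\sigma+1).
\]
Let $m=\lceil\log_2\tau\rceil$. The remaining requests are handled as follows.
\begin{itemize}
\item \emph{Polling.} The server runs Hedge over policies with prior $\pi$ and rate $\mu$. It sends the client a model for each request.
\item \emph{Local.} The alarm message specifies $\pi$. Each client runs its own Hedge over policies with prior $\pi$ and rate $N\mu$.
\item \emph{Queueing.} The requests are held to the end of the frame and then served in batches $0,\dots,m$. Each request independently joins batch $0$ with probability $2^{-m}$ and batch $r\ge1$ with probability $f_r=2^{r-1-m}$. Batch $0$ uses $a$. For batch $r\ge1$, let $H'$ be the vector of estimated policy losses on earlier batches, divided by $f_r$. The server broadcasts one policy drawn from $P\propto\pi e^{-\mu H'}$.
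\end{itemize}

Let $H$ be the vector of estimated policy losses on all requests after $\sigma$. Let $V=\sum_{t\le\tau}\|\hat\ell_t\|_\infty^2$, and write $M^\pi$ for $M$ with prior $\pi$.

\begin{lemma}\label{lem:recover}
Given the samples, the anchors, $\vartheta$, and $a$, the expected estimated loss of recovery is at most $M^\pi_\mu(H)+2mn\mu V+g$.
\end{lemma}
\begin{proof}
For polling, this follows from the Hedge bound. For the local mode, split $H=\sum_iH_i$ by client. H\"older's inequality gives $\sum_iM^\pi_{N\mu}(H_i)\le M^\pi_\mu(H)$, and we add the $N$ Hedge bounds.

For queueing, batch $0$ costs at most $2^{-m}g\tau\le g$. Fix $r\ge1$ and write $f=f_r\le1/2$. A request lies in an earlier batch with probability exactly $f$, so $\E H'=H$. Given the earlier batches, the expected cost of batch $r$ is
\[
\frac f{1-f}\ip P{H-fH'}=f\big(\ip P{H'}+\ip P\xi\big),\qquad \xi=\frac{H-H'}{1-f}.
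\]
The definition of $P$ gives $\ip P{H'}=M^\pi_\mu(H')-\mathrm{KL}(P\|\pi)/\mu$. Jensen's inequality gives $\mu\ip P\xi\le\mathrm{KL}(P\|\pi)+\ln\ip\pi{e^{\mu\xi}}$. The cost is therefore at most
\[
fM^\pi_\mu(H')+(f/\mu)\ln\ip\pi{e^{\mu\xi}}.
\]
By independence and $e^{-x}\le1-x+x^2/2$, every coordinate of $e^{\mu\xi}$ has expectation at most $e^{2\mu^2V/f}$. By concavity, batch $r$ has expected cost at most $fM^\pi_\mu(H)+2\mu V$. Summing over $r$ finishes the proof.
\end{proof}

Define $\hat Z=L_\tau(a_2)-L_\tau(a_1)$ and $S=\min\{\hat Z^2,4\theta^2\}$. The next lemma bounds the cost of stale anchors by $\eta S$, and shows that alarms earn a credit.

\begin{lemma}\label{lem:basic}
The expected loss of the basic scheme in a frame is at most
$\E[M_{2\eta}(L_\tau)+\eta S]-s\,\Prb(\mathcal A)+O(1/T)$.
\end{lemma}
\begin{proof}
No answer depends on whether its own request is sampled, so we may use estimated losses. Since $\tau\ge g$, a Chernoff bound gives $V\le bg\tau$ except with probability $2^{-b}$. All terms in the claim are $O(T^2)$, so this exception contributes $O(1/T)$. Fix samples with $V\le bg\tau$, and fix the anchors.

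Suppose there is an alarm. For each $j\ge\sigma$, keeping only the policies $(\cdot,j)$ in $M^\pi_\mu(H)$ gives
\[
L_\sigma(a)+M^\pi_\mu(H)\le L_\tau(a)-\big(D_j(a)-D_\sigma(a)\big)+\ln(\tau+1)/\mu.
\]
Let $G(a)=\max_{j\ge\sigma}D_j(a)-D_\sigma(a)\ge0$. Both anchors have $D_\sigma(a)\le\vartheta_++g\le\theta+g$, and hence
\[
G(a)\ge(D_\tau(a)-\theta)_+-g.
\]
Let $D^*$ be the largest deficit of either anchor at times $0,\dots,\tau$. It is attained at or after $\sigma$. The anchor attaining it satisfies
\[
G(a)\ge D^*-\vartheta_+-g\ge(D_\tau(a)-\theta)_++\min\{D^*,\theta\}-\vartheta_+-g.
\]
Let $Y(k)$ be $D_\tau(k)$ clipped to $[-\theta,\theta]$. Then $L_\tau(a)-(D_\tau(a)-\theta)_+\le M_\mu(L_\tau)+Y(a)$. We average over $a$ and use Lemma~\ref{lem:recover}, \eqref{eq:params}, and $\ln(\tau+1)+2m+2\le b$. Given $\vartheta$, the expected loss is at most
\begin{equation}\label{eq:guard}
M_\mu(L_\tau)+\frac{Y(a_1)+Y(a_2)}2-\one_{\mathcal A}\Big(\frac{\min\{D^*,\theta\}-\vartheta_+}2-s\Big).
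\end{equation}
This also holds without an alarm, because then both final deficits are below $\theta$.

The quantity $D^*$ is defined by the order of arrival, so it does not depend on $\vartheta$. Moreover, $\mathcal A=\{\vartheta\le\min\{D^*,\theta\}\}$. By memorylessness, $\min\{D^*,\theta\}-\vartheta$ has mean $4s$ given $\mathcal A$. Also $\E[\vartheta_+-\vartheta]=4se^{-b}$. The last term of \eqref{eq:guard} thus contributes at most $-s\Prb(\mathcal A)+O(1/T)$.

It remains to compare $M_\mu$ with $M_{2\eta}$. Since $\ip p{e^{-\mu D_\tau}}=1$ and $2\eta\le\mu/2$, separating the models with $D_\tau<-\theta$ gives
\[
\ip p{e^{-2\eta D_\tau}}\le\ip p{e^{-2\eta Y}}+e^{-\mu\theta/2}.
\]
Here $\mu\theta=4b^2$, and the first term on the right is at least $1/2$. Apply $e^x\le1+x+x^2$ to $x=-2\eta(Y-\ip pY)\in[-1,1]$ and take logarithms:
\[
M_\mu(L_\tau)+\ip pY\le M_{2\eta}(L_\tau)+2\eta\operatorname{Var}_p(Y)+O(1/T).
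\]
Finally, $2\operatorname{Var}_p(Y)$ is the mean over the anchors of $(Y(a_1)-Y(a_2))^2$, and this square is at most $S$.
\end{proof}

\subsection{Tilting Between the Anchors}\label{sec:tilt}
To cancel the term $\eta S$, we answer request $t\le\sigma$ with $a_1$ with probability $(1+x_t)/2$, and otherwise with $a_2$. We call $x_t\in[-1,1]$ the \emph{tilt}. Put $z_t=\ell_t(a_2)-\ell_t(a_1)$ and $Z=\sum_{t\le\tau}z_t$. Tilting reduces the expected loss by $\frac12\E\sum_{t\le\sigma}x_tz_t$. It does not affect alarms or recovery.

In the polling and queueing modes, the server independently declares the frame \emph{open} with probability $8\eta\theta$, and announces only open frames. Other frames have zero tilt.

\textbf{Polling.} In an open frame, let $\hat Z_t=L_t(a_2)-L_t(a_1)$. The server supplies the tilt $x_t=\hat Z_{t-1}/(2\theta)$ for each request until $|\hat Z_t|$ first reaches $2\theta$. Later tilts are zero.

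\textbf{Queueing.} In an open frame, sampled requests $t\le\sigma$ are served immediately with zero tilt, and unsampled ones are held. If there is no alarm, the server broadcasts $x$, the value $\hat Z/(2\theta)$ clipped to $[-1,1]$, and all held requests use tilt $x$. If there is an alarm, the requests held before it use tilt zero.

\textbf{Local.} Clients tilt in every frame, without communicating. Let
\[
h=\frac1{256N\eta}\ge\frac{8R}{N\Lambda}\ge2g,\qquad \nu=\max\Big\{1,\Big\lfloor\frac{h^2}{2bg^2}\Big\rfloor\Big\}.
\]
Each client splits its own requests into \emph{groups} of $g$, and its groups into \emph{segments} of $\nu$. It draws two further independent samples. Each selects one of the $g$ positions of every group uniformly, and the client trains on the selected requests. Weighting by $g$, each sample gives an unbiased estimate of any interval sum of the client's $z_t$.

The client cuts each segment into \emph{runs}. A run ends when the first estimate of its sum reaches $2h$ in absolute value, or when the segment or frame ends. The tilt $x_t$ is the second estimate of the current run's sum before $t$, divided by $4h$ and clipped to $[-1,1]$.

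\begin{lemma}\label{lem:tilt}
In each of the three modes,
$\E\sum_{t\le\sigma}x_tz_t\ge2\eta\,\E[S\one_{\mathcal A^c}]-O\big(\eta(g+n)\tau+1/T\big)$.
\end{lemma}
\begin{proof}
We use $\E(\hat Z-Z)^2\le g\tau$ and the identity
\begin{equation}\label{eq:square}
2\sum\nolimits_tv_t\sum\nolimits_{t'<t}v_{t'}=\Big(\sum\nolimits_tv_t\Big)^2-\sum\nolimits_tv_t^2.
\end{equation}

\emph{Polling.} The tilt $x_t$ and the event $\{t\le\sigma\}$ depend only on earlier samples. In expectation we may therefore replace $z_t$ by $\hat Z_t-\hat Z_{t-1}$. Outside $\mathcal A$, the value of $\hat Z_t^2$ when tilting stops is at least $S$. By \eqref{eq:square}, the expected gain in an open frame is at least $(\E[S\one_{\mathcal A^c}]-g\tau)/(4\theta)$. Multiply by $8\eta\theta$.

\emph{Queueing.} The unsampled $z_t$ sum to $Z-\hat Z/g$. We have $x\hat Z\ge2\theta x^2$, $S=4\theta^2x^2$, and $g\ge3$. In an open frame without an alarm, the gain is therefore
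\[
x(Z-\hat Z/g)\ge\tfrac43\theta x^2-|x||\hat Z-Z|\ge\frac S{4\theta}-\frac{(\hat Z-Z)^2}\theta.
\]
With an alarm it is zero. The event $\mathcal A$ is independent of whether the frame is open. Take expectations and multiply by $8\eta\theta$.

\emph{Local.} Condition on the main samples, the anchors, and $\vartheta$, and set $z_t=0$ for $t>\sigma$. Call the two further samples \emph{accurate} if they estimate every interval sum within a segment to error at most $h$. If $\nu=1$, this always holds, because $h\ge2g$. Otherwise, Hoeffding's inequality and a union bound show that it fails with probability at most $4\tau^2e^{-b}$.

With accurate samples no tilt is clipped, and unclipped tilts never exceed $\tau$ in absolute value. Ignoring clipping thus changes the expected gain by $O(1/T)$. The runs are determined by the first sample, and the second sample is independent of it. By \eqref{eq:square}, the expected unclipped gain is at least $(\E\sum y^2-\tau)/(8h)$, where $y$ ranges over the true sums of the runs.

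By \eqref{eq:params}, $Ng\nu\ge Nh^2/(4bg)\ge\tau/(2^{18}\rho^2)\ge\tau$. So there are at most $2N$ segments. With accurate samples, every run except the last of each segment has $|y|\ge h$. Outside $\mathcal A$, the run sums add up to $Z$. Then either these runs or the at most $2N$ last runs contribute at least $|Z|/2$ in absolute value. Hence $\sum y^2\ge\min\{h|Z|/2,\ Z^2/(8N)\}$, and
\[
\frac{\sum y^2}{8h}\ge\min\Big\{\frac{|Z|}{16},4\eta Z^2\Big\}\ge4\eta\min\{Z^2,4\theta^2\}\ge2\eta S-4\eta(\hat Z-Z)^2.
\]
The middle step uses $\eta\theta\le1/128$. Since $\tau/(8h)=32\eta N\tau$, taking expectations proves the claim.
\end{proof}

\subsection{The Complete Algorithm and Its Analysis}\label{sec:outer}
At the end of a frame the server knows all sampled losses. It computes $p'\propto pe^{-\eta L_\tau}$ and the total variation distance $\delta$ between $p$ and $p'$. It also computes the probability $u$ that these samples would cause an alarm for freshly drawn anchors and $\vartheta$. The \emph{credit} of the frame is $\Gamma=\delta^2+\kappa u\le2$. In the lazy mode, $\Gamma=\delta^2$. Algorithm~\ref{alg} spends this credit on lowering the learning rate.

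\begin{algorithm}[t]
\caption{Joint training, downloading, and queueing}\label{alg}
$\eta\leftarrow\eta_1$\;
\While{requests remain and $\Lambda/\eta<T$}{
Start a phase: make $p$ uniform, draw $a_1,a_2$ independently from $p$, and broadcast $(\eta,a_1,a_2)$\;
\While{requests remain and the total credit of this phase is below $3\Lambda$}{
Serve one frame in the chosen mode, and compute $p'$ and $\Gamma$\;
Update each anchor independently by a maximal coupling of $p$ and $p'$\;
Broadcast the anchors if either changed, and set $p\leftarrow p'$\;
}
$\eta\leftarrow\eta/2$\;
}
If requests remain, tell all clients to answer them with model $1$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The credit uses $u$ rather than the realized alarm. Hence the phases, $\eta$, and $p$ depend only on the main samples of earlier frames. Given those samples, the anchors are independent draws from $p$, as Sec.~\ref{sec:frames} requires.

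\emph{Regret.} Lemmas~\ref{lem:basic} and \ref{lem:tilt}, together with $\eta S\le s/2=\kappa/\eta$, bound the conditional expected loss of a frame by
\begin{equation}\label{eq:frame}
\E[M_{2\eta}(L_\tau)-\kappa u/\eta]+O(\eta\gamma\tau+1/T),\qquad\gamma=g+n.
\end{equation}
In the lazy mode, \eqref{eq:hedge} and $\E L_\tau(k)^2\le\tau^2+g\tau$ give \eqref{eq:frame} with $\kappa u=0$ and $\gamma=g+\tau$. In every mode $\gamma=O(\tau_0)$; in the local mode this uses $R^2\ge NT\Lambda$. The error terms of all frames thus sum to $O(\eta_1\tau_0T+1)=O(R)$.

By Jensen's and Pinsker's inequalities,
\[
M_\eta(L_\tau)-M_{2\eta}(L_\tau)=\frac1{2\eta}\ln\sum_k\frac{p'(k)^2}{p(k)}\ge\frac{\mathrm{KL}(p'\|p)}{2\eta}\ge\frac{\delta^2}\eta.
\]
So the main term of \eqref{eq:frame} is at most $\E[M_\eta(L_\tau)-\Gamma/\eta]$.

Let $k^*$ be the best model for the true losses. Over a phase, the terms $M_\eta(L_\tau)$ telescope to at most the estimated loss of $k^*$ plus $\Lambda/\eta$. Treat the last line of Algorithm~\ref{alg} as a final phase; its true loss is at most $T\le\Lambda/\eta$. Every phase but the last has credit at least $3\Lambda$, so its net excess over $k^*$ is at most $-2\Lambda/\eta$. This cancels the term $\Lambda/(\eta/2)$ of the next phase. The total excess is therefore at most $\Lambda/\eta_1=O(R)$. The estimated loss of $k^*$ is unbiased, so the regret is $O(R)$.

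\emph{Downloads.} There are $O(b)$ phases, so $\sum\Gamma=O(b\Lambda)$. There are at most $2T/\tau$ frames. Put $J=\sqrt{T\Lambda/\tau}$. In expectation:
\begin{itemize}
\item the number of anchor changes is $2\E\sum\delta=O(\sqrt b\,J)$, by Cauchy--Schwarz;
\item the number of open frames is at most $32b^2\rho\cdot2T/\tau=O(b^{5/2}J)$ in the two modes that have them;
\item the number of alarms is $\E\sum u=O(b\Lambda/\kappa)=O(\Lambda/\rho)$, which is $O(b^3\Lambda)$ in the local mode and $O(J)$ otherwise.
\end{itemize}
An alarm in the queueing mode costs $O(bN)$ downloads. Every other event above, and every phase start, costs $O(N)$; for polling this uses $\tau\le N$. Since $NJ=O(b^{7/2}C_*)$ and $N\Lambda\le C_*$, the total is $O(b^6C_*)$. The longest download is a local alarm, which carries $K$ weights, $a$, and $\sigma$.

\emph{Training and waiting.} At most three samples of rate $1/g$ are used, so the expected number of training steps is at most $3T/g\le Q$. Requests wait only in the queueing mode, in frames that are open or have an alarm. They wait less than $\tau\le\tau_2\le W_{\max}$ slots. The mean wait is
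\[
O(b^{5/2}J\tau^2/T)=O\big(b^{5/2}\tau^{3/2}\sqrt{\Lambda/T}\big).
\]
This is at most $W$ for large $c_0$, because $\tau\le2(W^2T/\Lambda)^{1/3}/(c_0b^7)$.
\end{proof}

\section{Lower Bound for All Protocols}
This section proves Theorem~\ref{thm:main}(b). We construct a random input in Sec.~\ref{sec:inputs}, bound the value of downloads and training in Sec.~\ref{sec:value}, and combine the bounds in Sec.~\ref{sec:finish}. Symbols introduced here are independent of those in the algorithm.

\subsection{Hard Inputs}\label{sec:inputs}
Set $\epsilon=1/200$ and
\[
d=\lfloor\Lambda\rfloor,\quad w=\lfloor\tau_*/N\rfloor,\quad\tau=Nw,\quad m=\Big\lfloor\frac T{d\tau}\Big\rfloor,\quad A=\sqrt{\tau_*T\Lambda},\quad\beta=\frac{\epsilon R}A.
\]
Then $\tau_*/2\le\tau\le\tau_*$ and $m\ge1$. Also $\beta\le\epsilon$, because $\tau_*\ge\tau_0$.

The models are the vectors $v\in\{\pm1\}^d$, repeated if necessary to make $K$. Arrivals are round-robin. Divide time into \emph{blocks} of $\tau$ slots, so that each client receives $w$ requests per block. Among the first $dm$ blocks, assign $m$ to each coordinate. All later losses are zero. A request in a block of coordinate $r$ has a label $y_t\in\{\pm1\}$ and loss $(1-v_ry_t)/2$. If the protocol predicts the sign $x_t$, we call $\sum_tx_ty_t$ its \emph{score}. Regret is half the best model's score minus half the protocol's expected score.

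Blocks are independent. Each has a hidden uniform sign $\zeta$, and given $\zeta$ the clients' label vectors are independent. We use one of two laws for a client's vector $y\in\{\pm1\}^w$.
\begin{itemize}
\item \emph{Masked law}, if $R<\sqrt{NT\Lambda}$:
\[
\Prb(y\mid\zeta)=2^{-w}\Big(1+\zeta\beta\sqrt w\,\sin\Big(\frac{y_1+\dots+y_w}{\sqrt w}\Big)\Big).
\]
This is a probability distribution, since $\beta\sqrt w\le\epsilon$. Averaged over $\zeta$, it is uniform.
\item \emph{Product law}, otherwise: the labels are independent with mean $\beta\zeta$.
\end{itemize}

Under both laws,
\begin{equation}\label{eq:bias}
\E[y_t\mid\zeta]=\beta'\zeta\ \text{ for a constant }\beta'\ge\beta/3,\qquad
\big|\E[y_t\mid\zeta,\text{all other labels}]\big|\le2\beta.
\end{equation}
For the masked law, $\beta'=\beta\sqrt w\sin(w^{-1/2})\cos^{w-1}(w^{-1/2})$, where $\sqrt w\sin(w^{-1/2})\ge5/6$ and the cosine factor is at least $1/2$. The second claim holds because the factor multiplying $2^{-w}$ is at least $1/2$ and changes by at most $2\beta$ when one label flips.

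Choose each coordinate of $v$ to be the majority of its $m$ hidden signs. By Khintchine's inequality, the best model has expected score at least
\begin{equation}\label{eq:best}
(\beta/3)\,d\tau\sqrt{m/2}\ge\beta A/12=\epsilon R/12.
\end{equation}

\subsection{The Value of Downloads and Training}\label{sec:value}
Fix a protocol as in Theorem~\ref{thm:main}(b). Its budgets also hold on average over the random input. Call a request \emph{informed} if its client receives a download after the request's block begins and before serving it. Let $I$ be the number of informed requests.

\begin{lemma}\label{lem:informed}
$\E I\le A/600$.
\end{lemma}
\begin{proof}
Let $C\le10^{-6}NA/\tau_*$ be the expected number of downloads, so that $wC\le10^{-6}A$. Assign each informed request to the first download that informs it. A download receives at most $w$ requests from each block. Those from $j+1$ blocks earlier have waited at least $j\tau$ slots.

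If $W_{\max}\le\tau_*$, then $j\le2$, and $\E I\le4wC$.

Otherwise, $\tau_2\le\tau_*$ implies $W\le\tau_*^{3/2}\sqrt{\Lambda/T}$. Suppose a download receives $r$ requests from blocks older than the current and previous ones. Their total wait is at least $\tau\sum_{i\le r}i/w\ge Nr^2/2$. Apply Cauchy--Schwarz over the downloads and then to the expectation:
\[
\E I\le2wC+\sqrt{2CWT/N}\le\big(2\cdot10^{-6}+\sqrt{2\cdot10^{-6}}\big)A.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
The protocol's expected score is at most $6\beta\,\E I+4\epsilon^2R$.
\end{lemma}
\begin{proof}
Fix a client, a block, and $j\le w$. Consider the $j$th request of that block which the client serves, and let $U$ be the event that it is not informed. A label cannot affect the execution before its request is served. By \eqref{eq:bias}, this request contributes at most $2\beta\Prb(U^c)$ to the expected score on $U^c$.

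To handle $U$, define the \emph{silent run}: execute the client's program with all downloads suppressed from the start of the block. Let $x'$ and $y'$ be the prediction and label at its $j$th service from this block. Let $\mathcal V$ be generated by all seeds, all labels outside the block, and the labels in the block on which the silent client has trained before that service. Put $e=\E[y'\mid\mathcal V]$. Then $x'$ is $\mathcal V$-measurable and $|e|\le2\beta$.

On $U$, the silent and actual runs agree through this service. Since $\E[x'(y'-e)]=0$, the contribution on $U$ is
\begin{equation}\label{eq:silent}
\E[x'y'\one_U]=\E[x'e\one_U]-\E[x'(y'-e)\one_{U^c}]\le\E[|e|\one_U]+4\beta\Prb(U^c).
\end{equation}
To justify the last step, fix a request $t$. The event that $t$ is the $j$th service of the silent run does not depend on $y_t$. On that event, neither does $x'$. Nor does $U$: it is decided at the earlier of the first download and the $j$th service, and until then $t$ is unserved in the actual run. So \eqref{eq:bias} gives $|\E[x'y'\one_{U^c}]|\le2\beta\Prb(U^c)$.

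Summing over clients, blocks, and $j$, the expected score is at most $6\beta\,\E I+\sum\E[|e|\one_U]$. Under the masked law, the client's labels in the block are uniform and independent of the seeds and other blocks. Thus $e=0$, and we are done.

Under the product law, let $B$ be the sum of the block's labels on which the client has actually trained before its $j$th service. On $U$, Bayes' rule gives
\[
|e|=\beta\,|\tanh(B\operatorname{artanh}\beta)|\le2\beta^2|B|.
\]
Let $q$ be the expected number of training steps that this client spends on this block. Clearly $\E|B|\le q$. Subtracting $\beta\zeta$ from each observed label gives a martingale with increments of variance at most one, so also $\E|B|\le\sqrt q+\beta q$. There are at most $T/w$ client--block pairs, and their values of $q$ sum to at most $Q$. Hence
\begin{equation}\label{eq:local}
\sum\E[|e|\one_U]\le2\beta^2w\min\big\{Q,\ \sqrt{QT/w}+\beta Q\big\}.
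\end{equation}
Note that $\beta^2w\le\epsilon^2R^2/(NT\Lambda)$. If $R<NT\Lambda/Q$, the first term of the minimum bounds \eqref{eq:local} by $2\epsilon^2R$. Otherwise, $\tau_*\ge\tau_3=QR^2/(NT\Lambda^2)$, and
\[
\beta^2\sqrt{wQT}\le\epsilon^2R\sqrt{\tau_3/\tau_*}\le\epsilon^2R,\qquad
\beta\sqrt{wQ/T}\le\frac{\epsilon R}{\sqrt NR_{\rm c}}\le1.
\]
The second term then bounds \eqref{eq:local} by $4\epsilon^2R$.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:best} and Lemmas~\ref{lem:informed} and \ref{lem:score}, the regret averaged over the input is at least
\[
\frac{\epsilon R}2\Big(\frac1{12}-\frac1{100}-4\epsilon\Big)\ge10^{-4}R.
\]
Some fixed input therefore has at least this regret.
\end{proof}

We also check that the bound $\Omega(R_{\rm c})$ of \cite{cls} survives queueing. Use one block of length $\lfloor T/d\rfloor$ per coordinate, with the product law and $\beta=\epsilon\sqrt{d/Q}$. Given all training results so far, an unserved label has conditional mean at most $2\beta^2|B|$ in absolute value, where $B$ now sums all observed labels of its block. As above, the protocol's expected score is at most $2\beta^2(T/d)(\sqrt{dQ}+\beta Q)\le4\epsilon\beta T$. The best model's expected score is at least $\beta T/2$, so the regret is $\Omega(\beta T)=\Omega(R_{\rm c})$.

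\section{Closed-Form Tradeoffs}
We now specialize \eqref{eq:cstar} to isolate the effects of queueing and of training. Division by zero is read as $\infty$.

\begin{corollary}\label{cor:queue}
Under Assumption~\ref{asm}, let $Q=T$ and
\[
C_{\rm q}=\min\Big\{\sqrt{NT\Lambda},\ N\max\Big(\sqrt{T\Lambda/W_{\max}},\ (T\Lambda^2/W)^{1/3}\Big)\Big\}.
\]
Then $O(C_{\rm q}\log^6T)$ downloads suffice for the centralized regret $O(\sqrt{T\Lambda})$. With $10^{-6}C_{\rm q}$ downloads, the worst-case regret is $\Omega(\sqrt{NT\Lambda})$, as for isolated clients.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $R=\sqrt{T\Lambda}$ and Theorem~\ref{thm:main}(b) with $R=\sqrt{NT\Lambda/2}$. In both cases $\tau_3=0$ and $\tau_0\le N$, so $C_*=C_{\rm q}$.
\end{proof}

\begin{corollary}\label{cor:train}
Under Assumption~\ref{asm}, let $W=0$ and $N^2\Lambda\le Q\le T/N$. Then, for every $R\in[R_{\rm c},\sqrt NR_{\rm c}]$,
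\[
C_*=\frac{(N\Lambda)^{3/2}T}{R\sqrt Q}=N^{3/2}\Lambda\,\frac{R_{\rm c}}R.
\]
\end{corollary}
\begin{proof}
The conditions on $Q$ give $R_{\rm c}\ge\max\{\sqrt{NT\Lambda},NT\Lambda/Q\}$. Hence $\tau_3/\tau_0=Q/(N\Lambda)\ge1$ and $\tau_3\ge T/(N\Lambda)\ge N$, so $\tau_*=\tau_3$.
\end{proof}

\textbf{Insights on queueing.} Without a deadline, waiting starts to reduce $C_{\rm q}$ once $W$ exceeds $\sqrt{N^3\Lambda/T}$, which vanishes as the horizon grows. The algorithm obtains this saving by holding a few requests for a long time. In contrast, a deadline of at most $N$ slots leaves $C_{\rm q}$ at its value for immediate service.

\textbf{Insights on training.} In the range of Corollary~\ref{cor:train}, four times as much training halves $C_*$ at a fixed regret. At the centralized regret, broadcasting the changes of a lazy learner has cost bound $O(N\sqrt{Q\Lambda})$, which grows polynomially with the training budget. The optimal cost is $N^{3/2}\Lambda$ up to logarithmic factors.

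\section{Conclusion}
We characterized the downloads needed to serve at a given regret under budgets on training, mean waiting time, and maximum waiting time. The answer is governed by the largest of four time scales. It yields a cube-root law for queueing and an inverse square-root exchange rate between training and downloads. The upper and lower bounds differ by a constant factor in regret and by $O(\log^6T)$ in downloads. They concern finite model classes and inputs fixed in advance, and they do not charge uploads, server computation, or peak service rates. Closing the logarithmic gap and including these costs remain open.

\begin{thebibliography}{15}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{han} P.~Han, S.~Wang, Y.~Jiao, and J.~Huang, ``Federated learning while providing model as a service: Joint training and inference optimization,'' arXiv:2312.12863, 2023.
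\bibitem{li} Z.~Li, J.~Cai, C.~Yang, and H.~Gao, ``Joint optimization of training and inference in federated edge learning via constrained multi-objective deep reinforcement learning,'' arXiv:2605.25916, 2026.
\bibitem{xie} Y.~Xie, P.~Yu, G.~Yuan, X.~Lin, and N.~Mi, ``DART-FL: Burst-aware multitask federated learning under dynamic inference demand at the edge,'' arXiv:2608.27713, 2026.
\bibitem{beytur} H.~B. Beytur \emph{et al.}, ``Optimal resource allocation for ML model training and deployment under concept drift,'' arXiv:2512.12816, 2025.
\bibitem{freund} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, 1997.
\bibitem{cls} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
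\bibitem{kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, no.~3, 2005.
\bibitem{geulen} S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{COLT}, 2010.
\bibitem{herbster} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, no.~2, 1998.
\bibitem{kanade} V.~Kanade, Z.~Liu, and B.~Radunovi\'c, ``Distributed non-stochastic experts,'' in \emph{NIPS}, 2012; arXiv:1211.3212.
\bibitem{russo} M.~Russo \emph{et al.}, ``Online learning with sublinear best-action queries,'' arXiv:2407.16355, 2024.
\bibitem{woodruff} D.~P. Woodruff and S.~Zhou, ``Better bounds for the distributed experts problem,'' in \emph{ICLR}, 2026; arXiv:2603.09168.
\bibitem{shamir} O.~Shamir and L.~Szlak, ``Online learning with local permutations and delayed feedback,'' in \emph{ICML}, 2017.
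\bibitem{dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.
\end{thebibliography}

\end{document}
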